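\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rA}{\rho_{\mathrm{S1}}}
\newcommand{\rB}{\rho_{\mathrm{S2}}}

\begin{document}

\title{From terminal penalization to null controllability of the heat
equation: a short analysis of time domain decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation with a control acting on the whole domain and no
tracking term in the cost. Cocquet and Lu showed that, after discretization in
space, the alternating Schwarz algorithm on two time intervals has the same
contraction factors for the null controllability problem as for the penalized
problem in the limit of an infinite terminal penalty. We prove this with one
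application of Duhamel's formula, and show that the limit is uniform in the
spatial mesh. We also give short proofs of their results on the convergence of
the controls and on the position of the interface.
\end{abstract}

\section{Introduction}\label{sec:1}

Replacing a final condition by a quadratic penalty is a long established way
of computing controls for parabolic equations; see~\cite{Boyer2013} for a
review. Schwarz methods in time for parabolic optimality systems are more
recent. Gander and Kwok~\cite{GanderKwok2016} showed that they can converge
without overlap, and Gander and Lu~\cite{GanderLu2025} compared several
transmission conditions. Cocquet and Lu~\cite{CocquetLu2026} brought the two
subjects together in the following setting.

Let $\Omega\subset\mathbb{R}^n$ be a bounded Lipschitz open set,
$Q:=(0,T)\times\Omega$, $y_0\in L^2(\Omega)$ and $T,\kappa,\nu>0$. The state
$y_u$ associated with a control $u\in L^2(Q)$ solves
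\begin{equation}\label{eq:heat}
\partial_t y-\kappa\Delta y=u \ \text{ in } Q,\qquad
y=0 \ \text{ on } (0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{equation}
Given a final target $y_T\in L^2(\Omega)$ and a weight $\gamma>0$, the
optimization problem is
\begin{equation}\label{eq:P1}
\min_u\ \frac{\gamma}{2}\norm{y_u(T)-y_T}^2_{L^2(\Omega)}
+\frac{\nu}{2}\norm{u}^2_{L^2(Q)},
\tag{P1}
\end{equation}
and the controllability problem is
\begin{equation}\label{eq:P2}
\min_u\ \frac{\nu}{2}\norm{u}^2_{L^2(Q)}\quad\text{s.t.}\quad y_u(T)=0 .
\tag{P2}
\end{equation}
The cost in~\cite{CocquetLu2026} may also contain a tracking term
$\frac{\alpha}{2}\norm{y_u-\hat y}^2_{L^2(Q)}$. None of the three theorems of
that paper concerns $\alpha>0$, and we take $\alpha=0$ throughout.

The main result of Cocquet and Lu~\cite[Theorem 2]{CocquetLu2026} is that time
domain decomposition (DD) commutes with the limit $\gamma\to\infty$ at the
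level of contraction factors:
\[
\begin{array}{ccc}
\text{(P1)} & \xrightarrow{\ \gamma\to\infty,\ y_T=0\ } & \text{(P2)}\\[3pt]
{\scriptstyle\mathrm{DD}}\big\downarrow & &
\big\downarrow{\scriptstyle\mathrm{DD}}\\[3pt]
\rA & \xrightarrow{\qquad\gamma\to\infty\qquad} & \rB .
\end{array}
\]
Here $\rA$ and $\rB$ are the factors of the alternating Schwarz algorithm with
two subdomains, applied to the two optimality systems discretized in space.
Their proof compares closed formulas for the two factors, and the work lies in
obtaining these formulas. For this they refer to the method
of~\cite{GanderLu2025}, where one eliminates the adjoint state, rewrites a
transmission condition as a Robin condition, solves a second-order boundary
value problem on each subdomain and matches the solutions. That method has the
merit of covering $\alpha>0$.

The theorem itself needs none of these steps. One Schwarz iteration amounts to
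a single forward solve on $(0,T)$, driven by the old adjoint state before the
interface and by the new one after it. Duhamel's formula then gives both
factors at once, as
\[
\rA=\frac{g_1}{g_2+\nu/\gamma},\qquad \rB=\frac{g_1}{g_2},
\]
where $g_1$ and $g_2$ are positive integrals that do not depend on $\gamma$ and
need not be evaluated. This is the proof of Theorem~\ref{thm:main} in
Section~\ref{sec:3}. Before that, in Section~\ref{sec:2}, we obtain the upper
arrow of the diagram without any compactness argument. Section~\ref{sec:4}
illustrates the formulas. Each of our three theorems contains the theorem with
the same number in~\cite{CocquetLu2026}, and no result
of~\cite{CocquetLu2026,GanderLu2025} is used in the proofs.

The ingredients are classical. Reducing the optimality system to a Gramian
equation for the final adjoint state is the idea of J.-L.~Lions' Hilbert
Uniqueness Method and of its penalized version~\cite{Boyer2013}. The
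diagonalization in space is that of~\cite{GanderLu2025,CocquetLu2026}, and a
related scalar reduction for terminal costs appears in the analysis of
ParaOpt~\cite{ParaOpt2020}. Our contribution is to read the Schwarz algorithm
as a splitting of the Gramian, $g_1+g_2$, at the interface.

\section{Relation between the two problems}\label{sec:2}

We begin with two scalar facts. For $d>0$, set $w(t):=e^{-\kappa d(T-t)}$. If
$y\in H^1(0,T)$ satisfies $\dot y+\kappa dy=u$, then $(wy)'=wu$, which gives
Duhamel's formula
\begin{equation}\label{eq:duhamel}
y(T)=w(0)\,y(0)+\int_0^T wu\,dt .
\end{equation}
Moreover, $w^2$ is convex and takes the value $w(s)$ at the midpoint of
$[s,T]$, so that
\begin{equation}\label{eq:midpoint}
\int_s^T w^2\,dt\ \geq\ (T-s)\,w(s),\qquad 0\leq s<T .
\end{equation}

Equation~\eqref{eq:heat} has a unique weak solution in
$L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$, and this space embeds in
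$\mathcal{C}([0,T];L^2(\Omega))$; see~\cite[Chapter 6]{ErnGuermond2004}. Let
$(\varphi_i)_{i\geq1}$ be an orthonormal basis of $L^2(\Omega)$ made of
Dirichlet eigenfunctions of $-\Delta$. We write $v_i$ for the coefficient of a
function $v$ along $\varphi_i$, and $w_i$ for the weight $w$ when $d$ is the
$i$th eigenvalue. Testing~\eqref{eq:heat} with $\varphi_i$ shows
that~\eqref{eq:duhamel} holds for each coefficient of $y_u$. Since
$0<w_i\leq1$, the affine map $u\mapsto y_u(T)$ is continuous from $L^2(Q)$ to
$L^2(\Omega)$, and~\eqref{eq:P1} has a unique solution by the Lax--Milgram
lemma.

\begin{theorem}\label{thm:controls}
Problem~\eqref{eq:P2} has a unique solution $u^*$. For $\varepsilon>0$, let
$u^*_\varepsilon$ solve~\eqref{eq:P1} with $y_T=0$ and $\gamma=1/\varepsilon$,
and let $y^*_\varepsilon$ be its state. Then
\begin{equation}\label{eq:bounds}
\norm{y^*_\varepsilon(T)}_{L^2(\Omega)}
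\leq\sqrt{\nu\varepsilon}\,\norm{u^*}_{L^2(Q)},
\qquad
\norm{u^*_\varepsilon-u^*}_{L^2(Q)}
\leq\frac{\sqrt{\nu\varepsilon}}{T}\,\norm{y_0}_{L^2(\Omega)} .
\end{equation}
In particular, as $\varepsilon\to0$, the whole family $(u^*_\varepsilon)$
converges strongly in $L^2(Q)$ to $u^*$, which is thus its only weak
accumulation point.
\end{theorem}

\begin{proof}
Norms and inner products are those of $L^2(Q)$ or $L^2(\Omega)$. Define
\[
q_i:=-\frac{w_i(0)\,y_{0,i}}{\int_0^T w_i^2\,dt},\qquad u^*_i:=q_iw_i .
\]
By~\eqref{eq:midpoint}, $|q_i|\leq|y_{0,i}|/T$. These are therefore the
coefficients of some $q\in L^2(\Omega)$ with $\norm{q}\leq\norm{y_0}/T$ and of
some $u^*\in L^2(Q)$. For any control $u$, formula~\eqref{eq:duhamel} now reads
$y_{u,i}(T)=\int_0^Tw_i(u_i-u^*_i)\,dt$. Hence $y_{u^*}(T)=0$, and multiplying
by $q_i$ and summing gives $(q,y_u(T))=(u^*,u-u^*)$. Equivalently,
\begin{equation}\label{eq:pythagoras}
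\norm{u-u^*}^2=\norm{u}^2-\norm{u^*}^2-2\,(q,y_u(T)).
\end{equation}
The last term vanishes when $y_u(T)=0$, so $u^*$ is the unique solution
of~\eqref{eq:P2}.

Let $z:=y^*_\varepsilon(T)$. Comparing the costs of $u^*_\varepsilon$ and $u^*$
in~\eqref{eq:P1} gives
$\norm{u^*_\varepsilon}^2+\norm{z}^2/(\nu\varepsilon)\leq\norm{u^*}^2$, whence
the first bound. Inserting the same inequality in~\eqref{eq:pythagoras} gives
the second:
\[
\norm{u^*_\varepsilon-u^*}^2
\leq 2\norm{q}\norm{z}-\frac{\norm{z}^2}{\nu\varepsilon}
\leq\nu\varepsilon\norm{q}^2 . \qedhere
\]
\end{proof}

The comparison of costs is the first step of the proof
in~\cite{CocquetLu2026}, and identity~\eqref{eq:pythagoras} replaces all the
others. It is the usual way of estimating a penalty error when a Lagrange
multiplier, here $q$, is available. The series for $u^*$ is also known.
Kwon~\cite{Kwon2026} uses it in one space dimension, expands
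$u^*_\varepsilon$ as well and concludes by dominated convergence. That analysis
covers all reachable targets, and gives rates up to $O(\varepsilon)$ under
summability conditions. We do not claim that the rates in~\eqref{eq:bounds} are
optimal.

\section{Time domain decomposition}\label{sec:3}

As in~\cite{CocquetLu2026}, we now replace $-\Delta$ by a symmetric positive
definite matrix $A\in\mathbb{R}^{N\times N}$ and keep time continuous. With
$\lambda=\nu u$ the adjoint state, both reduced optimality systems have the
form
\begin{equation}\label{eq:S}
\dot y+\kappa Ay=\nu^{-1}\lambda,\qquad
\dot\lambda=\kappa A\lambda,\qquad
y(0)=y_0,\qquad
y(T)+\varepsilon\lambda(T)=y_T .
\tag{S}
\end{equation}
The system (S1) of~\eqref{eq:P1} is the case $\varepsilon=1/\gamma$, where the
final condition $\lambda(T)=-\gamma(y(T)-y_T)$ has been divided by $\gamma$.
The system (S2) of~\eqref{eq:P2} is the case $\varepsilon=0$, $y_T=0$.

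Fix an interface $\Gamma\in(0,T)$ and an initial guess
$\lambda_2^0(\Gamma)\in\mathbb{R}^N$. For $\ell=1,2,\ldots$, the alternating
Schwarz algorithm solves the left problem below on $(0,\Gamma)$, and then the
right one on $(\Gamma,T)$:
\begin{equation}\label{eq:AS1}
\begin{aligned}
\dot y_1^\ell+\kappa Ay_1^\ell&=\nu^{-1}\lambda_1^\ell,\\
\dot\lambda_1^\ell&=\kappa A\lambda_1^\ell,\\
y_1^\ell(0)&=y_0,\\
\lambda_1^\ell(\Gamma)&=\lambda_2^{\ell-1}(\Gamma),
\end{aligned}
\qquad\qquad
\begin{aligned}
\dot y_2^\ell+\kappa Ay_2^\ell&=\nu^{-1}\lambda_2^\ell,\\
\dot\lambda_2^\ell&=\kappa A\lambda_2^\ell,\\
y_2^\ell(\Gamma)&=y_1^\ell(\Gamma),\\
y_2^\ell(T)+\varepsilon\lambda_2^\ell(T)&=y_T .
\end{aligned}
\tag{AS1}
\end{equation}
The two cases are the algorithms (S1-AS1) with $\alpha=0$ and (S2-AS1)
of~\cite{CocquetLu2026}. By the error we mean the difference between an iterate
and the solution of~\eqref{eq:S} with the same data. In an orthonormal
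eigenbasis of $A$, both~\eqref{eq:S} and~\eqref{eq:AS1} decouple into scalar
problems, in which $A$ is replaced by an eigenvalue $d$. With
$w(t)=e^{-\kappa d(T-t)}$ as before, let
\[
g_1:=\int_0^\Gamma w^2\,dt>0,\qquad g_2:=\int_\Gamma^T w^2\,dt>0 .
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $\Gamma\in(0,T)$. Both algorithms are well defined. From one
iteration to the next, the error component associated with an eigenvalue $d$ of
$A$ is multiplied by $-\rA(d)$ in \textup{(S1-AS1)} and by $-\rB(d)$ in
\textup{(S2-AS1)}, where
\begin{equation}\label{eq:rho}
\rA(d)=\frac{g_1}{g_2+\nu/\gamma},\qquad \rB(d)=\frac{g_1}{g_2}.
\end{equation}
Hence $\rA(d)\to\rB(d)$ as $\gamma\to\infty$. This limit is uniform in $d$:
\begin{equation}\label{eq:gap}
0<\rB(d)-\rA(d)\leq\frac{\nu\,\Gamma}{\gamma\,(T-\Gamma)^2}.
\end{equation}
\end{theorem}

\begin{proof}
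The solutions of $\dot\lambda=\kappa d\lambda$ are the multiples of $w$. Thus
$\lambda_2^\ell=p^\ell w$ for some number $p^\ell$, and the transmission
condition for $\lambda$ gives $\lambda_1^\ell=p^{\ell-1}w$, with
$p^0:=\lambda_2^0(\Gamma)/w(\Gamma)$. The transmission condition for $y$ says
that $y_1^\ell$ and $y_2^\ell$ join into one trajectory on $(0,T)$.
Applying~\eqref{eq:duhamel} to it and using $w(T)=1$, we see that the final
condition is equivalent to
\begin{equation}\label{eq:splitting}
g_1\,p^{\ell-1}+(g_2+\nu\varepsilon)\,p^\ell=\nu\big(y_T-w(0)y_0\big).
\end{equation}
This determines $p^\ell$, and so the iterate, for every $\varepsilon\geq0$. In
the same way, \eqref{eq:S} has a unique solution, with $\lambda=pw$ and $p$
given by~\eqref{eq:splitting} for $p^{\ell-1}=p^\ell=p$. By subtraction,
\[
p^\ell-p=-\frac{g_1}{g_2+\nu\varepsilon}\,(p^{\ell-1}-p).
\]
By linearity, the errors in $y_j^\ell$ and $\lambda_j^\ell$, $j=1,2$, are
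$p^{\ell-1}-p$ times functions independent of $\ell$. This
proves~\eqref{eq:rho}, and with it the limit.

For~\eqref{eq:gap}, note that $0<\rB-\rA\leq(\nu/\gamma)\,g_1/g_2^2$. Here
$g_1\leq\Gamma w(\Gamma)^2$ because $w$ increases, and
$g_2\geq(T-\Gamma)w(\Gamma)$ by~\eqref{eq:midpoint}.
\end{proof}

The right-hand side of~\eqref{eq:gap} does not involve $A$. It therefore also
bounds $\max_d\rB(d)-\max_d\rA(d)$, the maxima being over the spectrum of $A$,
whatever the spatial mesh.

The formulas of Cocquet and Lu are recovered by evaluating the integrals. With
$a:=\kappa d$ and $\tau:=T-\Gamma$, one has $1/g_2=a(\coth(a\tau)+1)$ and
$1/g_1=ae^{2a\tau}(\coth(a\Gamma)+1)$, so that
\[
\rB(d)=\frac{\coth(a\tau)-1}{\coth(a\Gamma)+1},\qquad
\rA(d)=\rB(d)\,\frac{\gamma}{\nu a\coth(a\tau)+\nu a+\gamma}.
\]
These are equations (5) and (6) of~\cite{CocquetLu2026}. The minus sign in the
error recursion is not recorded there, and has no effect on convergence. The
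integral form is also convenient for deciding where to place the interface.

\begin{theorem}\label{thm:interface}
Let $d_{\min}$ be the smallest eigenvalue of $A$. Algorithm \textup{(S2-AS1)}
converges for every initial guess, that is, $\max_d\rB(d)<1$, if and only if
\[
\Gamma<\frac{1}{2\kappa d_{\min}}\ln\frac{1+e^{2\kappa d_{\min}T}}{2}.
\]
In that case, \textup{(S1-AS1)} with $\alpha=0$ converges for every $\gamma>0$.
\end{theorem}

\begin{proof}
Dividing $g_1$ and $g_2$ by $w(\Gamma)^2$ gives, with $a=\kappa d$,
\[
\rB(d)=\frac{\int_0^\Gamma e^{-2as}\,ds}{\int_0^{T-\Gamma}e^{2as}\,ds}.
\]
The numerator decreases with $a$ and the denominator increases, so the maximum
is attained at $d_{\min}$. The quotient is smaller than one exactly when
$1-e^{-2a\Gamma}<e^{2a(T-\Gamma)}-1$, that is, when $2e^{2a\Gamma}<1+e^{2aT}$.
For $a=\kappa d_{\min}$ this is the stated condition. The last assertion
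follows from $0<\rA<\rB$.
\end{proof}

In other words, (S2-AS1) converges exactly when the second interval carries
more than half of the Gramian $g_1+g_2$ of the lowest mode. The other variant
in~\cite{CocquetLu2026}, called AS2, transmits $y$ in both directions. As
observed there, it stagnates for both problems, since
$y_2^\ell(\Gamma)=y_1^\ell(\Gamma)=y_2^{\ell-1}(\Gamma)$.

\section{Numerical illustration}\label{sec:4}

Take $\kappa=\nu=T=1$ and $\Gamma=1/2$. Then $g_2=(1-e^{-d})/(2d)$ and
$g_1=e^{-d}g_2$, so that $\rB(d)=e^{-d}$, and the bound in~\eqref{eq:gap} is
$2/\gamma$. Table~\ref{tab:rho} lists some values of the two factors. They are
evaluations of~\eqref{eq:rho}, not measurements from a solver.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc|c}
 & $\rA$, $\gamma=1$ & $\rA$, $\gamma=10$ & $\rA$, $\gamma=10^2$ & $\rB$\\
\hline
$d\to0$   & $0.333$  & $0.833$ & $0.980$ & $1$\\
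$d=1$     & $0.0883$ & $0.279$ & $0.357$ & $0.368$\\
$d=\pi^2$ & $2.49\cdot10^{-6}$ & $1.74\cdot10^{-5}$ & $4.32\cdot10^{-5}$
          & $5.17\cdot10^{-5}$
\end{tabular}
\caption{Contraction factors~\eqref{eq:rho} for $\kappa=\nu=T=1$ and
$\Gamma=1/2$.}
\label{tab:rho}
\end{table}

In each row, $\rA$ increases toward $\rB$. In the first row the gap is
$2/(\gamma+2)$, which is asymptotic to the bound $2/\gamma$. The same happens
for all parameter values: as $d\to0$ we have $g_1\to\Gamma$ and
$g_2\to T-\Gamma$, so the ratio of the gap to its bound tends to
$(T-\Gamma)/(T-\Gamma+\nu/\gamma)$. Thus the constant $\nu\Gamma/(T-\Gamma)^2$
in~\eqref{eq:gap} is the smallest one valid for all $d>0$ and $\gamma>0$.

\end{document}
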